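# Chebyshev Greedy Model Selection for Every Log-Concave Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, with Gaussian predictors, greedy model selection needs no condition on the negative log-likelihood other than convexity. A Chebyshev greedy algorithm, run on Gaussian smoothings of the likelihood and stopped at a fixed threshold, satisfies the Hellinger oracle inequality of exhaustive subset search. The complexity term is divided by the smallest sparse eigenvalue of the design, and the remaining constant is universal. The loss may be nonsmooth or infinite, and the model may be misspecified. The applications include exponential families, quantile regression, and adaptive minimax estimation under every log-concave error distribution.

**Keywords:** Chebyshev greedy algorithm, log-concave likelihood, oracle inequality, weak sparsity, nonregular models

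## 1. Introduction

Greedy forward selection is a standard way to fit a regression model with far more predictors than observations. Let $\{y_t,\boldsymbol x_t\}_{t=1}^n$ be i.i.d. with $\boldsymbol x_t\in\mathbb R^p$. We model $y$ given $\boldsymbol x$ by a density $f(y|\boldsymbol x^\top\boldsymbol\beta)$ whose negative logarithm is convex in $\boldsymbol\beta$. The Chebyshev greedy algorithm (CGA) repeatedly adds the variable with the largest absolute partial derivative of the loss and then refits.

Building on Ing and Lai (2011) and Ing (2020), Chen, Dai, and Ing (henceforth CDI) stop CGA by an information criterion. For bounded predictors and coefficients of weak sparsity level $r$, they obtain the prediction rate $(\log p/n)^{1-1/2r}$.

Their theory requires smoothness, local strong convexity, uniform convergence of the gradient (their Condition (U)), and an $\ell_1$ bound on regressions among the predictors (their Condition (C)). The penalty depends on unknown constants, and the path has length $O(\sqrt{n/\log p})$. Gaussian predictors cost an additional logarithm. Quantile regression is named as an application, but it violates the differentiability assumption.

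Exhaustive search needs no such regularity. Penalized likelihood over a discretized family has Hellinger risk bounded by the best trade-off between Kullback–Leibler error and complexity (Barron and Cover, 1991). We ask whether convexity alone allows a greedy algorithm to match this guarantee.

For Gaussian predictors it does. Let $Q_{\boldsymbol\beta,\tau}$ be the model in which independent $N(0,\tau^2)$ noise is added to $\boldsymbol x^\top\boldsymbol\beta$. We construct a smoothed CGA (SCGA) whose output $\hat Q$ satisfies, for $p\ge n$ and every true conditional law $P$,

$$
\mathrm E\,h^2(P,\hat Q)\le C\inf_{\boldsymbol\beta,\tau}\Big\{\mathrm{KL}(P\|Q_{\boldsymbol\beta,\tau})+\frac{(\|\boldsymbol\beta\|_0+1)\log p}{\delta n}\Big\}. \tag{1}
$$

Here $h$ is the Hellinger distance, $\delta$ is the smallest sparse eigenvalue of the design, and the infimum covers a polynomial range of scales. The constant $C$ does not depend on $f$.

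Because $h$ adapts to the model, (1) yields the rate of CDI in regular problems and faster rates in nonregular ones. With uniform errors, for example, an $s$-sparse vector is estimated with error $s\log p/n$ rather than $\sqrt{s\log p/n}$.

Two ideas drive the proof. First, the noise in the *selected* gradient coordinates is a martingale difference sequence along each possible path. It is therefore small on average, whatever the loss, and this replaces (U) and (C). Second, under a log-concave likelihood, all dependence of the response on an omitted Gaussian variable is visible in that variable's posterior mean. This replaces the curvature assumptions.

### 1.1 Organization and Notations

Section 2 defines SCGA. Section 3 studies the greedy path, and Section 4 proves (1). Section 5 contains applications and comparisons. Two lemmas are deferred to the Appendix.

The design matrix is $X$, with columns $X_j$ and submatrices $X_J$. We write $\Sigma=\mathrm E\boldsymbol x\boldsymbol x^\top$ and $\|\boldsymbol\beta\|_\Sigma^2=\boldsymbol\beta^\top\Sigma\boldsymbol\beta$. The variable $G$ is standard normal, with density $\phi$.

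For densities, $h^2(q,q')=1-\int\sqrt{qq'}$. For conditional densities, $h^2$ and $\mathrm{KL}$ are averaged over a fresh $\boldsymbol x$. Recall that $h$ is a metric, that $h^2$ is at most the total variation distance, and that $2h^2\le\mathrm{KL}$. The letters $c,C$ denote positive universal constants, which may change from line to line.

## 2. Methodology

We impose two conditions.

**(L)** The function $f$ is jointly measurable, and $f(\cdot|\theta)$ is a probability density with respect to a fixed $\sigma$-finite measure for every $\theta\in\mathbb R$. For every $y$, the map $\theta\mapsto f(y|\theta)$ is log-concave. It may vanish.

**(G)** $\boldsymbol x\sim N(0,\Sigma)$, where $\Sigma_{jj}=1$ and $\lambda_{\min}(\Sigma_{JJ})\ge\delta>0$ for all $|J|\le2n$.

The algorithm uses neither $\Sigma$ nor $\delta$. For $\tau>0$, define

$$
f_\tau(y|\theta)=\mathrm E f(y|\theta+\tau G),
$$

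and let $Q_{\boldsymbol\beta,\tau}$ have density $f_\tau(y|\boldsymbol x^\top\boldsymbol\beta)$. Under (G), this is exactly the form the model takes when relevant variables are omitted.

Responses with $f(y|\cdot)=0$ almost everywhere have probability zero under every $Q_{\boldsymbol\beta,\tau}$ and can be ignored. For all other $y$, the function $f_\tau(y|\cdot)$ is positive and smooth. It is also log-concave, since marginals of log-concave functions are log-concave (Prékopa, 1973). If $y$ is drawn from $f(\cdot|\theta+\tau G)$, differentiation gives

$$
\tau\,\partial_\theta\log f_\tau(y|\theta)=\mathrm E(G|y),\qquad \tau^2\partial^2_\theta\log f_\tau(y|\theta)=\mathrm{Var}(G|y)-1\in[-1,0]. \tag{2}
$$

Let $n\ge4$, fix $\Gamma\ge\max(n,p)$, and put $L=\log\Gamma$. Define the grid

$$
\mathcal T=\{(1+1/n)^k/\Gamma:k=0,1,\dots\}\cap(0,2\Gamma],
$$

which has at most $1+2n\log(2\Gamma^2)\le\Gamma^3$ elements. For $\tau\in\mathcal T$, set

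$$
\gamma_\tau(\theta,y)=-\log f_\tau(y|\theta)+\frac{\theta^2}{2n\Gamma^2},\qquad \ell_{n,\tau}(\boldsymbol\beta)=\frac1n\sum_{t=1}^n\gamma_\tau(\boldsymbol x_t^\top\boldsymbol\beta,y_t).
$$

By (2),

$$
1/(n\Gamma^2)\le\partial_\theta^2\gamma_\tau\le2/\tau^2. \tag{3}
$$

Let $\hat{\boldsymbol\beta}_{J,\tau}$ minimize $\ell_{n,\tau}$ over vectors supported on $J$. Let $\boldsymbol z_{J,\tau}$ be the score vector $(-\partial_\theta\gamma_\tau(\boldsymbol x_t^\top\hat{\boldsymbol\beta}_{J,\tau},y_t))_{t\le n}$, scaled to unit length unless it is zero. Then $X_J^\top\boldsymbol z_{J,\tau}=0$, and $X^\top\boldsymbol z_{J,\tau}$ is proportional to the gradient used by CGA.

**Algorithm 1** Smoothed Chebyshev Greedy Algorithm

1. Set $J\leftarrow\varnothing$.
2. Find $(j,\tau)$ maximizing $|X_j^\top\boldsymbol z_{J,\tau}|$ over $j\le p$ and $\tau\in\mathcal T$.
3. If the maximum exceeds $\sqrt{160L}$, set $J\leftarrow J\cup\{j\}$ and return to line 2. Otherwise set $\hat J\leftarrow J$.
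4. Let $\hat\tau$ minimize $\ell_{n,\tau}(\hat{\boldsymbol\beta}_{\hat J,\tau})$ over $\mathcal T$. Return $\hat{\boldsymbol\beta}=\hat{\boldsymbol\beta}_{\hat J,\hat\tau}$ and $\hat Q=Q_{\hat{\boldsymbol\beta},\hat\tau}$.

**Remark 2.1** The selected columns are linearly independent, so $|\hat J|\le n$. SCGA therefore solves $O(n^2L)$ smooth, strongly convex programs, each in at most $n$ variables. Evaluating $f_\tau$ requires a one-dimensional integral. The constant 160 is not optimized.

## 3. Theory of the Greedy Path under Sparsity

In this section, $\boldsymbol\beta^\circ$ has $s\le n$ nonzero entries. For $|J|\le n$, define $\boldsymbol\beta_J$, supported on $J$, by $\boldsymbol x^\top\boldsymbol\beta_J=\mathrm E(\boldsymbol x^\top\boldsymbol\beta^\circ|\boldsymbol x_J)$. Put

$$
\sigma_J=\|\boldsymbol\beta^\circ-\boldsymbol\beta_J\|_\Sigma,\qquad B_J=\sum_{j\notin J}|\beta_j^\circ|,\qquad G_J=\boldsymbol x^\top(\boldsymbol\beta^\circ-\boldsymbol\beta_J)/\sigma_J,
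$$

with $G_J=0$ if $\sigma_J=0$. Let $\boldsymbol G_J\in\mathbb R^n$ contain the sample values of $G_J$. By (G),

$$
\sigma_J^2\ge\delta\sum_{j\notin J}(\beta_j^\circ)^2,\qquad\text{and hence}\qquad B_J\le\sigma_J\sqrt{s/\delta}. \tag{4}
$$

### 3.1 The Population Path

Call a step from $J$ to $J'\supset J$ *productive* if $\sigma_J>0$ and

$$
\sigma_{J'}^2\le\sigma_J^2-\frac{\sigma_J^4}{4B_J^2}.
$$

This is the classical one-step inequality of a weak greedy algorithm.

**Theorem 3.1** *Assume (G). An increasing sequence of sets of size at most $n$ has at most $16s/\delta$ productive steps.*

**Proof** We may assume $s\ge1$. Let $F(\rho)=\sum_j(2\rho|\beta_j^\circ|-\delta(\beta_j^\circ)^2)_+$, which is continuous and is strictly increasing where positive. For $\rho=\sigma_J^2/B_J$, (4) gives

$$
\sigma_J^2=2\rho B_J-\sigma_J^2\le F(\rho).
$$

Thus $F^{-1}(a)\le\rho$ for $0<a\le\sigma_J^2$. A productive step lowers $\sigma_J^2$ by at least $\rho^2/4$, so

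$$
\int_{\sigma_{J'}^2}^{\sigma_J^2}\frac{da}{F^{-1}(a)^2}\ge\frac14 .
$$

These ranges of integration do not overlap. The result follows from

$$
\int_0^\infty\frac{da}{F^{-1}(a)^2}=\sum_{j:\beta_j^\circ\ne0}\int_{\delta|\beta_j^\circ|/2}^\infty\frac{2|\beta_j^\circ|}{\rho^2}\,d\rho=\frac{4s}\delta.\qquad\blacksquare
$$

### 3.2 The Sample Path

The next theorem does not involve a loss function.

**Theorem 3.2** *Assume (G), and let $y$ be conditionally independent of $\boldsymbol x$ given $\boldsymbol x^\top\boldsymbol\beta^\circ$. Run lines 1–3 of Algorithm 1 with any vectors $\boldsymbol z_{J,\tau}$, indexed by at most $\Gamma^3$ values of $\tau$, that are measurable functions of $(X_J,\boldsymbol y)$ and satisfy*

$$
\|\boldsymbol z_{J,\tau}\|_2\le1,\qquad X_J^\top\boldsymbol z_{J,\tau}=0.
$$

*Then, for every $u>0$,*

$$
\Pr\big(|\hat J|>32s/\delta+u/L\big)\le e^{-u}. \tag{5}
$$

*Moreover,*

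$$
(\boldsymbol z_{\hat J,\tau}^\top\boldsymbol G_{\hat J})^2\le160Ls/\delta\quad\text{for every }\tau. \tag{6}
$$

**Proof** We proceed in three steps.

**Step 1: Signal.** Let $g_J=\max_{j,\tau}|X_j^\top\boldsymbol z_{J,\tau}|$. Orthogonality to $X_J$ gives

$$
\sigma_J|\boldsymbol z_{J,\tau}^\top\boldsymbol G_J|=|\boldsymbol z_{J,\tau}^\top X\boldsymbol\beta^\circ|\le g_JB_J. \tag{7}
$$

Together with (4) and the stopping rule, this proves (6).

**Step 2: Noise.** For fixed $J$ and $j$, Gaussian regression gives

$$
x_j=\mathrm E(x_j|\boldsymbol x_J)+a_{J,j}G_J+e_{J,j},\qquad a_{J,j}=\mathrm E(x_jG_J).
$$

The residual $e_{J,j}$ is centered normal with variance at most one. It is independent of $(\boldsymbol x_J,\boldsymbol x^\top\boldsymbol\beta^\circ,y)$. Writing $\boldsymbol e_{J,j}$ for its sample vector, we have

$$
X_j^\top\boldsymbol z_{J,\tau}=a_{J,j}\,\boldsymbol z_{J,\tau}^\top\boldsymbol G_J+\boldsymbol z_{J,\tau}^\top\boldsymbol e_{J,j}. \tag{8}
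$$

Fix a deterministic sequence $(j_k,\tau_k)_{k\le m}$. Let $J_k=\{j_1,\dots,j_k\}$, let $\mathcal F_k$ be generated by $(X\boldsymbol\beta^\circ,\boldsymbol y,X_{J_k})$, and put

$$
\zeta_k=\boldsymbol z_{J_{k-1},\tau_k}^\top\boldsymbol e_{J_{k-1},j_k}.
$$

Then $\zeta_k$ is $\mathcal F_k$-measurable. Given $\mathcal F_{k-1}$, it is centered normal with variance at most one. Hence $\mathrm E\exp(\sum_{k\le m}\zeta_k^2/4)\le2^{m/2}$.

There are at most $\Gamma^{4m}$ sequences of length $m$, and $\sum_{m\ge1}(\sqrt2/\Gamma)^m\le1$. So, with probability at least $1-e^{-u}$, every sequence of every length $m\le n$ satisfies

$$
\sum_{k\le m}\zeta_k^2\le20mL+4u. \tag{9}
$$

**Step 3: Counting.** Suppose the algorithm selects $(j,\tau)$ at $J$, and the corresponding noise satisfies $|\zeta|\le g_J/2$. By (8), $|a_{J,j}\boldsymbol z_{J,\tau}^\top\boldsymbol G_J|\ge g_J/2$. Thus $\sigma_J>0$, and (7) gives $|a_{J,j}|\ge\sigma_J/(2B_J)$. Since $\sigma_{J\cup\{j\}}^2\le\sigma_J^2(1-a_{J,j}^2)$, the step is productive.

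Every other step has $\zeta^2>40L$. By Theorem 3.1 and (9),

$$
|\hat J|\le\frac{16s}\delta+\frac{20|\hat J|L+4u}{40L},
$$

which implies (5). ∎

**Remark 3.1** Comparing the sample path with a population weak greedy algorithm is the strategy of Ing and Lai (2011) and CDI. They control all gradient coordinates at all models. Inequality (9) controls one coordinate per step, and only on average. This is why Conditions (U) and (C) are not needed.

## 4. Analysis of SCGA

By (6), at termination no score vector is strongly correlated with the omitted signal. We now show that little predictive information can then remain.

### 4.1 An Information Inequality for Log-Concave Likelihoods

**Theorem 4.1** *Let $y$ given $G=g$ have a positive density $k(y|g)$ that is log-concave in $g$, and let $\bar k=\mathrm Ek(\cdot|G)$. Then*

$$
\mathrm E\,h^2\big(k(\cdot|G),\bar k\big)\le C\,\mathrm E\min\{1,\mathrm E(G|y)^2\}.
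$$

**Proof** Let $\nu$ be a density such that $\nu/\phi$ is positive and log-concave, and let $z$ be its mean. We show that, for a universal $K\ge2$ and $\chi(g)=\min(g^2,K^2)$,

$$
\mathrm E\chi(G)-\int\chi\nu\ge c\,h^2(\nu,\phi)-Cz^2. \tag{10}
$$

This suffices. The left side is at least $-K^2$ and $h^2\le1$, so $z^2$ may be replaced by $\min(1,z^2)$ after enlarging $C$. Take $\nu$ to be the posterior density of $G$ and average over $y$. The left side averages to zero, while $h^2(\nu,\phi)$ averages to $\mathrm Eh^2(k(\cdot|G),\bar k)$.

**Step 1: Decomposition at the mode.** Let $\mu$ be the mode of $\nu$, and write

$$
\nu(\mu+t)=\frac{\phi(t)w(t)}{1-\epsilon},\qquad w(0)=1.
$$

The function $\log w$ is concave, vanishes at zero, and is at most $t^2/2$. Hence $w\le1$, and $w$ is nonincreasing away from zero. Also $\epsilon=\mathrm E(1-w(G))$, and the total variation distance from $\nu$ to $N(\mu,1)$ is at most $\epsilon$. Therefore

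$$
h^2(\nu,\phi)\le2\epsilon+\mu^2/4. \tag{11}
$$

Put $\epsilon_\pm=\mathrm E(1-w(\pm|G|))$, so that $\epsilon_++\epsilon_-=2\epsilon$. Let $T_\pm$ have density proportional to $\phi(t)w(\pm t)$ on $t>0$. Then $\nu$ is the mixture of the laws of $\mu\pm T_\pm$, with weights $\pi_\pm=(1-\epsilon_\pm)/(2-2\epsilon)$.

We claim that, for every $K\in[2,\infty]$,

$$
\mathrm E\chi(G)-\mathrm E\chi(T_\pm)\ge c_1\epsilon_\pm,\qquad c_1=\Pr(|G|\le1)\Pr(|G|\ge2). \tag{12}
$$

By symmetry, consider the plus sign. Let $T,T'$ be independent copies of $|G|$. The left side equals $N/(1-\epsilon_+)$, where, by monotonicity,

$$
N=-\mathrm{Cov}(\chi(T),w(T))\ge3\,\mathrm E\big[w(T)-w(T');\,T\le1,\ T'\ge2\big].
$$

On this event, log-concavity gives $w(T')\le w(1)^2$.

- If $w(1)\ge1/2$, then $1-w(T')\le3(w(1)-w(T'))$. Since $1-w$ is nondecreasing on $(0,\infty)$, we get $N\ge c_1\epsilon_+$.
- If $w(1)<1/2$, then $w(T)-w(T')\ge w(T)/2$, so $N\ge c_1(1-\epsilon_+)$.

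Both cases give (12).

**Step 2: Small $\epsilon$.** Suppose $\epsilon\le\epsilon_0$, where $\epsilon_0\le1/4$ is chosen below. Then $\pi_\pm\ge1/4$, so (12) gives

$$
\mathrm E\chi(G)-\int\chi(t)\nu(\mu+t)\,dt\ge c_1\epsilon/2.
$$

For odd $\psi$ with $|\psi(t)|\le2|t|$, Hölder's inequality yields

$$
\Big|\int\psi(t)\nu(\mu+t)\,dt\Big|=\frac{|\mathrm E\psi(G)(1-w(G))|}{1-\epsilon}\le C\epsilon^{3/4}.
$$

In particular, $|z-\mu|\le C\epsilon^{3/4}$. Since $\chi(t)-t^2$ is concave, $\chi(t+\mu)\le\chi(t)+\mu\chi'(t)+\mu^2$ for almost every $t$. Taking $\psi=\chi'$, we obtain

$$
\mathrm E\chi(G)-\int\chi\nu\ge c_1\epsilon/2-C(z^2+\epsilon^{3/2}).
$$

The constants do not depend on $K$. Choose $\epsilon_0$ so that $C\epsilon_0^{1/2}\le c_1/4$. By (11), $h^2(\nu,\phi)\le C(\epsilon+z^2)$, and (10) follows.

**Step 3: Large $\epsilon$.** Suppose $\epsilon>\epsilon_0$, and write the variance of $\nu$ as $1-d$. Then

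$$
d=\sum_\pm\pi_\pm(1-\mathrm ET_\pm^2)+(\pi_+\mathrm ET_+-\pi_-\mathrm ET_-)^2.
$$

Each $T_\pm$ is stochastically smaller than $|G|$. A monotone coupling gives

$$
0\le\mathrm E|G|-\mathrm ET_\pm\le(1-\mathrm ET_\pm^2)^{1/2}.
$$

It follows that $|\pi_+-\pi_-|\,\mathrm E|G|\le2\sqrt d$. So either $d\ge1/32$, or both weights are at least $1/4$. In the second case, (12) with $K=\infty$ gives $d\ge c_1\epsilon_0/2$.

Thus $d\ge c_0$ for a universal $c_0>0$. Choose $K\ge2$ with $\mathrm E(G^2-K^2)_+\le c_0/2$. The left side of (10) is then at least $c_0/2-z^2$, which completes the proof. ∎

### 4.2 The Oracle Inequality

**Theorem 4.2** *Assume (L) and (G), and let $P$ be any conditional law of $y$ given $\boldsymbol x$. Then*

$$
\mathrm E\Big[h^2(P,\hat Q)+\frac{|\hat J|L}n\Big]\le C\inf_{\substack{\|\boldsymbol\beta\|_\Sigma\le\Gamma\\ 1/\Gamma\le\tau\le\Gamma}}\Big\{\mathrm{KL}(P\|Q_{\boldsymbol\beta,\tau})+\frac{(\|\boldsymbol\beta\|_0+1)L}{\delta n}\Big\}.
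$$

**Proof** Fix an admissible pair $(\boldsymbol\beta^\circ,\tau^\circ)$, and write $Q^\circ=Q_{\boldsymbol\beta^\circ,\tau^\circ}$ and $s=\|\boldsymbol\beta^\circ\|_0$. We may assume $s\le n$, because $h^2\le1$, $|\hat J|\le n$ and $\delta\le1$.

In Steps 1 and 2, the data are generated by $Q^\circ$. We show that $Z=nh^2(Q^\circ,\hat Q)+|\hat J|L$ satisfies

$$
\Pr\big(Z>C\{(s+1)L/\delta+u\}\big)\le Ce^{-u}\qquad\text{for all }u>0. \tag{13}
$$

Put $M=32s/\delta+u/L$. By (5), $|\hat J|\le M$ except with probability $e^{-u}$. If $2ML+u>n/32$, then (13) follows from $h^2\le1$.

Otherwise, apply Lemmas 7.1 and 7.2 to each $J$ with $|J|\le M$, using $u+2|J|L$ in place of $u$. Since $\sum_{m\ge0}p^me^{-2mL}\le2$, all their conclusions and $|\hat J|\le M$ hold together with probability at least $1-Ce^{-u}$. We work on this event.

**Step 1: Bias analysis.** The conditional law of $y$ given $\boldsymbol x_J$ is

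$$
Q_J=Q_{\boldsymbol\beta_J,\tau_J},\qquad\tau_J^2=\sigma_J^2+(\tau^\circ)^2.
$$

Let $\tau_J^+$ be the smallest grid point not below $\tau_J$. It exists and is at most $(1+1/n)\tau_J$. Lemma 7.2 and (6) give

$$
nh^2(Q^\circ,Q_{\hat J})\le C\{(s+1)L/\delta+u\}.
$$

**Step 2: Variance analysis.** Let $\Lambda_J=-\sum_t\log f_{\tau_J}(y_t|\boldsymbol x_t^\top\boldsymbol\beta_J)$. Comparing Gaussian kernels gives $f_{\tau_J}\le(1+1/n)f_{\tau_J^+}$. Moreover, $\|X\boldsymbol\beta_J\|_2\le2\sqrt n\,\Gamma$ by Lemma 7.1. For $J=\hat J$, we therefore have

$$
n\ell_{n,\hat\tau}(\hat{\boldsymbol\beta})\le n\ell_{n,\tau_J^+}(\boldsymbol\beta_J)\le\Lambda_J+3.
$$

Lemma 7.1 now gives $nh^2(Q_{\hat J},\hat Q)\le C\{(s+1)L/\delta+u\}$. With Step 1 and the triangle inequality, this proves (13).

**Step 3: Change of measure.** Integrating (13) gives $\log\mathrm E_{Q^\circ}e^{cZ}\le C(s+1)L/\delta$. The variational inequality for relative entropy yields

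$$
c\,\mathrm E_PZ\le n\,\mathrm{KL}(P\|Q^\circ)+\log\mathrm E_{Q^\circ}e^{cZ}.
$$

Finally, $h^2(P,\hat Q)\le\mathrm{KL}(P\|Q^\circ)+2h^2(Q^\circ,\hat Q)$. ∎

**Remark 4.1** The theorem assumes no sparsity of $P$ and no upper eigenvalue bound. It is informative up to model sizes of order $\delta n/L$.

## 5. Applications to Regular and Nonregular Models

We assume (G) throughout. For $1\le r<\infty$, let $W(r,A)$ consist of the vectors with

$$
\|\boldsymbol\beta\|_1\le A,\qquad t_m:=\sum_{j>m}|\beta|_{(j)}\le Am^{1-r}\quad(m\ge1),
$$

where $|\beta|_{(1)}\ge|\beta|_{(2)}\ge\cdots$.

The weak sparsity condition of CDI bounds $\sum_{j\in J}|\beta_j|$ by a constant times $(\sum_{j\in J}\beta_j^2)^{(r-1)/(2r-1)}$ for all $J$. It implies membership in some $W(r,A)$. This is immediate for $r=1$. For $r>1$, applying the condition to the tail shows that $t_m-t_{m+1}$ is at least a constant times $t_m^{r/(r-1)}$, which gives the stated decay.

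For each $\boldsymbol\beta^*\in W(r,A)$ and $m\ge1$, there is a $\boldsymbol\beta$ with

$$
\|\boldsymbol\beta\|_0\le2m,\qquad\|\boldsymbol\beta\|_1\le A,\qquad\|\boldsymbol\beta-\boldsymbol\beta^*\|_\Sigma\le Am^{1/2-r}. \tag{14}
$$

This follows from Maurey's argument; see also Gao, Ing, and Yang (2013). Keep the $m$ largest entries. Replace the rest by an unbiased average of $m$ independent signed coordinate vectors of length $t_m$. The expected squared error is at most $t_m^2/m$.

### 5.1 Generalized Linear Exponential Families

**Theorem 5.1** *Let $f(y|\theta)=\exp\{\theta y-b(\theta)\}$, with $b$ finite on $\mathbb R$. Let $P$ have density $f(y|\boldsymbol x^\top\boldsymbol\beta^*)$, where $\boldsymbol\beta^*\in W(r,A)$ and $A\le\Gamma$. Put $v=\|\boldsymbol\beta^*\|_\Sigma$, and suppose $\kappa=\sup_{v^2\le t\le v^2+1}\mathrm Eb''(\sqrt t\,G)$ is finite. Then*

$$
\mathrm Eh^2(P,\hat Q)\le C\Big\{(\kappa A^2)^{1/2r}\Big(\frac L{\delta n}\Big)^{1-1/2r}+\frac L{\delta n}+\frac\kappa{\Gamma^2}\Big\}.
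$$

**Proof** Let $S$ be the support of the vector in (14), and let $\theta^*=\boldsymbol x^\top\boldsymbol\beta^*$. Write $\mathrm E(\theta^*|\boldsymbol x_S)=\boldsymbol x^\top\boldsymbol\beta_S$. The residual standard deviation satisfies $\sigma\le Am^{1/2-r}$.

Take $\tau=\max(\sigma,1/\Gamma)$ and $\theta'=\boldsymbol x^\top\boldsymbol\beta_S+\tau G$. Convexity of KL and Gaussian integration by parts give

$$
\mathrm{KL}(P\|Q_{\boldsymbol\beta_S,\tau})\le\mathrm E(\theta^*-\theta')b'(\theta^*)+\mathrm Eb(\theta')-\mathrm Eb(\theta^*)\le\kappa\sigma^2+\frac\kappa2(\tau^2-\sigma^2).
$$

Apply Theorem 4.2 with $m=\max\{1,\lceil(\kappa A^2\delta n/L)^{1/2r}\rceil\}$. ∎

**Remark 5.1** For $\Gamma=p\ge n$, this is the rate of CDI in Hellinger loss, without the extra logarithm that their Remark 5.2 leaves for Gaussian predictors. It includes Poisson regression, where $b'$ is not Lipschitz.

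**Remark 5.2** Condition (L) also covers $y=\mathrm{sign}(\boldsymbol x^\top\boldsymbol\beta^*)$. If $\|\boldsymbol\beta^*\|_\Sigma=1$, then $\mathrm{KL}(P\|Q_{\boldsymbol\beta^*,1/\Gamma})\le C/\Gamma$. At any point misclassified by $\hat{\boldsymbol\beta}$, the fit $\hat Q$ gives the true label probability at most $1/2$. The expected classification error is therefore at most $C\|\boldsymbol\beta^*\|_0L/(\delta n)$.

### 5.2 Linear Regression with Log-Concave Errors

Let $y=\boldsymbol x^\top\boldsymbol\beta^*+\varepsilon$, where $\varepsilon$ is independent of $\boldsymbol x$ and has a known log-concave density $f_0$. Choose units so that $\sup f_0=1$, and define

$$
\eta(a)=h^2\big(f_0,f_0(\cdot-a)\big).
$$

By Prékopa's theorem, $1-\eta$ is even and log-concave, so $\eta$ is nondecreasing on $[0,\infty)$. For $a\ge0$ and $k\ge1$,

$$
1-\eta(ka)\le(1-\eta(a))^k,\qquad\eta(ka)\le\lceil k\rceil^2\eta(a),\qquad\eta(a)\le a. \tag{15}
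$$

The second inequality is the triangle inequality. The third holds because, by unimodality, the total variation distance is at most $a$.

**Theorem 5.2**

*(i) If $\|\boldsymbol\beta\|_\Sigma\le\Gamma$ and $\|\boldsymbol\beta-\boldsymbol\beta^*\|_\Sigma\le1$, then*

$$
\mathrm E\,\eta(\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_\Sigma)\le C\Big\{\eta(\|\boldsymbol\beta-\boldsymbol\beta^*\|_\Sigma)+\frac{(\|\boldsymbol\beta\|_0+1)L}{\delta n}\Big\}.
$$

*(ii) Let $1\le s\le\min(n,cp)$, $0<a\le1$, and $n\eta(a)\le cs\log(p/s)$. For every estimator, there is an $s$-sparse $\boldsymbol\beta^*$, with nonzero entries $\pm a/\sqrt s$ and $\|\boldsymbol\beta^*\|_\Sigma\le a$, at which the error in $\|\cdot\|_\Sigma$ is at least $\sqrt\delta\,a/2$ with probability at least $1/2$.*

**Proof** We first show that, for $0<\tau\le1$,

$$
\mathrm{KL}(P\|Q_{\boldsymbol\beta,\tau})\le C\eta(\tau)\quad\text{whenever }\|\boldsymbol\beta-\boldsymbol\beta^*\|_\Sigma\le\tau. \tag{16}
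$$

Let $l$ be the length of $\{f_0\ge1/e\}$. By log-concavity, $\{f_0\ge e^{-k}\}$ has length at most $kl$. Hence $1\le l\sum_{k\ge1}ke^{1-k}$, so $l\ge1/3$. Every point $t$ is therefore an endpoint of an interval of length $\tau/6$ on which $f_0\ge f_0(t)/e$.

Let $g_\tau$ be the density of $\varepsilon+\tau G$. Integrating over that interval gives

$$
g_\tau(t+\tau d)\ge f_0(t)\,\phi(|d|+1)/(6e)\qquad(d\in\mathbb R).
$$

Convexity of $h^2$ and (15) give

$$
h^2(f_0(\cdot-\tau d),g_\tau)\le\mathrm E\eta(\tau(d-G))\le C(1+d^2)\eta(\tau).
$$

We now use the inequality $\mathrm{KL}(q\|q')\le C(1+\log\sup(q/q'))h^2(q,q')$ (Birgé and Massart, 1998). It yields

$$
\mathrm{KL}(f_0(\cdot-\tau d)\|g_\tau)\le C(1+d^2)^2\eta(\tau).
$$

Averaging over $d=\boldsymbol x^\top(\boldsymbol\beta^*-\boldsymbol\beta)/\tau$ proves (16).

For (i), condition on the data and let $D,D'$ be independent $N(0,\hat d^{\,2})$, where $\hat d=\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_\Sigma$. Then

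$$
h^2(P,\hat Q)=\mathrm Eh^2(f_0(\cdot-D),g_{\hat\tau})\ge\tfrac14\mathrm E\eta(D-D')\ge c\,\eta(\hat d).
$$

Apply Theorem 4.2 and (16) with $\tau=\max(\|\boldsymbol\beta-\boldsymbol\beta^*\|_\Sigma,1/\Gamma)$, noting that $\eta(1/\Gamma)\le1/n$.

For (ii), the Varshamov–Gilbert bound provides at least $\exp\{c's\log(p/s)\}$ supports of size $s$ with pairwise intersections at most $s/2$, where $c'>0$ is universal. On each support, choose entries $\pm a/\sqrt s$ so that $\|\boldsymbol\beta^*\|_\Sigma\le a$. This is possible by averaging over signs.

By (G), these vectors are $\sqrt\delta\,a$-separated. By (16), each model is within divergence $C\eta(a)$ of $Q_{\boldsymbol0,a}$. Fano's inequality completes the proof. ∎

**Corollary 5.1** *Let $\Gamma=p\ge n$ and $\log p/n\to0$, with $f_0,\delta,r,A$ fixed. In each case below, $a_n$ is the minimax rate in probability for the error in $\|\cdot\|_\Sigma$, and SCGA attains it.*

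1. *The class of $s$-sparse vectors with $\|\boldsymbol\beta^*\|_\Sigma\le p$, where $s\log p/n\to0$ and $\log(p/s)\asymp\log p$. Here $a_n=\eta^{-1}(s\log p/n)$.*
2. *The class $W(r,A)$. Here $a_n=Am_n^{1/2-r}$, where $m_n$ is the least $m\ge1$ with $\eta(Am^{1/2-r})\le m\log p/n$.*

**Proof** In both cases $a_n\to0$, and Theorem 5.2(i) gives $\mathrm E\eta(\hat d)=O(\eta(a_n))$. In the second case this uses (14), (15), and the minimality of $m_n$. Markov's inequality and the first inequality in (15) then give $\hat d=O_p(a_n)$, uniformly over the class.

For the lower bounds, apply Theorem 5.2(ii) with $a=a_n/k$ for a large constant $k$. By (15), $\eta(a)\le2\eta(a_n)/k$ for large $n$. In the second case, take $s=m_n$. The resulting vectors lie in $W(r,A)$. Also, $\eta(t)\le t$ implies $m_n=O(n^{2/3})$, so $\log(p/m_n)\asymp\log p$. ∎

**Remark 5.3** If $\eta(a)\asymp a^\alpha$, the two minimax rates for the squared error are

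$$
\Big(\frac{s\log p}n\Big)^{2/\alpha}\qquad\text{and}\qquad\Big(\frac{\log p}n\Big)^{\frac{2r-1}{1+\alpha(r-1/2)}}.
$$

Gaussian and Laplace errors have $\alpha=2$, which recovers the exponent $1-1/2r$. Uniform and exponential errors have $\alpha=1$, which gives the larger exponent $(4r-2)/(2r+1)$.

### 5.3 Quantile Regression with an Unknown Error Distribution

Theorem 3.2 also applies to the unsmoothed CGA path. Fix a level $q\in(0,1)$, let $\rho(t)=t(q-1\{t<0\})$, and put $R(\boldsymbol\beta)=\sum_t\rho(y_t-\boldsymbol x_t^\top\boldsymbol\beta)$.

At a minimizer $\tilde{\boldsymbol\beta}_J$ of $R$ on $J$, optimality provides $v_t\in\partial\rho(y_t-\boldsymbol x_t^\top\tilde{\boldsymbol\beta}_J)$ with $X_J^\top\boldsymbol v=0$. Choose both measurably from $(X_J,\boldsymbol y)$. Run lines 1–3 of Algorithm 1 with the single vector $\boldsymbol z_J=\boldsymbol v/\sqrt n$, and return $\tilde{\boldsymbol\beta}=\tilde{\boldsymbol\beta}_{\hat J}$.

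**Theorem 5.3** *Let $y=\boldsymbol x^\top\boldsymbol\beta^*+\varepsilon$, where $1\le\|\boldsymbol\beta^*\|_0=s\le n$. Suppose $\varepsilon$ is independent of $\boldsymbol x$ and has density at least $f_*>0$ on $[-1,1]$. Then, for every $u>0$, with probability at least $1-Ce^{-u}$,*

$$
\min\{1,\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^*\|_\Sigma^2\}\le C\,\frac{sL/\delta+u}{f_*^2n}.
$$

**Proof** Take $\boldsymbol\beta^\circ=\boldsymbol\beta^*$ in Section 3. Put $H=sL/\delta+u$ and $\tilde d=\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^*\|_\Sigma\ge\sigma_{\hat J}$. The subgradient inequality and (6) give

$$
R(\tilde{\boldsymbol\beta})-R(\boldsymbol\beta^*)\le\boldsymbol v^\top X\boldsymbol\beta^*\le C\tilde d\sqrt{nH}.
$$

Fix $d\in(0,1]$. If $\tilde d>d$, convexity gives a multiple $\boldsymbol\Delta$ of $\tilde{\boldsymbol\beta}-\boldsymbol\beta^*$ such that

$$
\|\boldsymbol\Delta\|_\Sigma=d,\qquad R(\boldsymbol\beta^*+\boldsymbol\Delta)-R(\boldsymbol\beta^*)\le Cd\sqrt{nH}.
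$$

By (5), $\|\boldsymbol\Delta\|_0\le33H/L$ except with probability $e^{-u}$.

For fixed $\boldsymbol\Delta$ of norm $d$, this loss difference has mean at least $cnf_*d^2$, since its linear term vanishes by $\mathrm E\boldsymbol x=0$. Because $\rho$ is 1-Lipschitz, the centered process has sub-Gaussian increments with scale $C\sqrt n\|\cdot\|_\Sigma$.

On a fixed support of size $k$, Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) bounds its absolute supremum over $\|\boldsymbol\Delta\|_\Sigma\le d$ by $Cd\sqrt{n(k+t)}$, except with probability $2e^{-t}$. A union bound over supports gives the bound $Cd\sqrt{nH}$, except with probability $Ce^{-u}$.

Thus $\tilde d>d$ forces $cnf_*d^2\le Cd\sqrt{nH}$. Take $d$ to be a large multiple of $\sqrt{H/n}/f_*$. If this exceeds one, the theorem is trivial. ∎

### 5.4 Some Comparisons with Existing Results

Analyses of greedy convex minimization, including Zhang (2011), Temlyakov (2015), and Elenberg et al. (2018), rest on smoothness and restricted strong convexity. Curvature also enters the Lasso theory of Negahban et al. (2012). These constants depend on the loss, and need not exist under (L). Theorem 4.2 is uniform over all losses satisfying (L). Kozbur (2020) studied stopping forward selection by tests in linear regression.

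Fast rates are known in particular nonregular models. Matsumoto and Mazumdar (2024) obtain a near-optimal rate for one-bit measurements with independent Gaussian predictors, and their guarantee holds simultaneously for all sparse signals. Yi and Neykov (2024) improve on the Lasso for uniform errors, under growth restrictions on the sparsity. We know of no earlier procedure that avoids subset search and is minimax for every log-concave error distribution.

For quantile regression, the rate in Theorem 5.3 is that of $\ell_1$ penalization (Belloni and Chernozhukov, 2011). Aravkin et al. (2014) study greedy selection with a smoothed check loss. Theorem 5.3 shows that the unsmoothed path suffices, for sparsity up to order $n/\log p$.

Several ingredients have precedents. The smoothed score (2) is the output function of generalized approximate message passing (Rangan, 2011). Gupta et al. (2022) use Gaussian smoothing for finite-sample location estimation. Separating the index from an independent Gaussian residual is standard in single-index models (Plan and Vershynin, 2016). Lemma 7.1 follows the argument of Barron and Cover (1991).

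Theorem 4.1 rests on a quantitative form of the variance bound of Brascamp and Lieb (1976). In the language of Damian et al. (2024), it says that informative log-concave likelihoods have generative exponent one, with a universal constant.

## 6. Conclusions

With Gaussian predictors, one greedy procedure attains the best-subset oracle inequality, up to the factor $1/\delta$, for every log-concave likelihood. Its threshold requires no knowledge of sparsity, curvature, or the design covariance.

Log-concavity cannot simply be dropped. If $y$ is a noisy observation of $G^2$, then $\mathrm E(G|y)=0$ and Theorem 4.1 fails. Our proofs also rely on Gaussian predictors, and the general bound is in Hellinger distance. They therefore do not imply the results of CDI on excess log-likelihood under non-Gaussian designs.

## 7. Appendix

### 7.1 Some Lemmas

In both lemmas, (G) and (L) hold, $J$ is fixed, $|J|=m\le n/16$, and $0<u\le n/32$. We write $H=(m+1)L+u$.

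**Lemma 7.1** *Let $y$ have any conditional density $q$ given $\boldsymbol x_J$, and put $\Lambda=-\sum_t\log q(y_t|\boldsymbol x_{t,J})$. With probability at least $1-3e^{-u}$, we have $\|X\boldsymbol\beta\|_2\le2\sqrt n\|\boldsymbol\beta\|_\Sigma$ for all $\boldsymbol\beta$ supported on $J$, and*

$$
nh^2(q,Q_{\hat{\boldsymbol\beta}_{J,\tau},\tau})\le n\ell_{n,\tau}(\hat{\boldsymbol\beta}_{J,\tau})-\Lambda+CH\qquad\text{for all }\tau\in\mathcal T.
$$

**Proof** The singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt n/4$. Then, except with probability $2e^{-u}$, all $\boldsymbol\beta$ supported on $J$ satisfy

$$
\tfrac12\sqrt n\|\boldsymbol\beta\|_\Sigma\le\|X\boldsymbol\beta\|_2\le2\sqrt n\|\boldsymbol\beta\|_\Sigma. \tag{17}
$$

Consider the lattice $\mathcal N=(n\Gamma)^{-1}\Sigma_{JJ}^{-1/2}\mathbb Z^m$, with weights $\pi(\boldsymbol\beta)=\exp\{-\|\boldsymbol\beta\|_\Sigma^2/(16\Gamma^2)\}$. The weights sum to at most $(1+4\sqrt\pi\,n\Gamma^2)^m\le\Gamma^{5m}$.

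For each $(\boldsymbol\beta,\tau)$, the variable

$$
Y_{\boldsymbol\beta,\tau}=e^{nh^2(q,Q_{\boldsymbol\beta,\tau})}\prod_t\Big\{\frac{f_\tau(y_t|\boldsymbol x_t^\top\boldsymbol\beta)}{q(y_t|\boldsymbol x_{t,J})}\Big\}^{1/2}
$$

has mean at most one. By Markov's inequality, $\pi(\boldsymbol\beta)Y_{\boldsymbol\beta,\tau}\le\Gamma^{5m+3}e^u$ on $\mathcal N\times\mathcal T$, except with probability $e^{-u}$.

By (17), the quadratic term of $n\ell_{n,\tau}(\boldsymbol\beta)$ is at least $-2\log\pi(\boldsymbol\beta)$. Hence, on $\mathcal N\times\mathcal T$,

$$
2nh^2(q,Q_{\boldsymbol\beta,\tau})\le n\ell_{n,\tau}(\boldsymbol\beta)-\Lambda+CH.
$$

Round $\hat{\boldsymbol\beta}_{J,\tau}$ to a lattice point at squared $\Sigma$-distance at most $\tau^2/(4n)$. By optimality, (3), and (17), this increases $n\ell_{n,\tau}$ by at most one. By data processing from the Gaussian kernels, the two models are within squared Hellinger distance $1/(32n)$. The triangle inequality finishes the proof. ∎

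**Lemma 7.2** *Let the data be generated by $Q^\circ$, with the notation of the proof of Theorem 4.2. With probability at least $1-Ce^{-u}$,*

$$
nh^2(Q^\circ,Q_J)\le C\big\{(\boldsymbol z_{J,\tau_J^+}^\top\boldsymbol G_J)^2+H\big\}.
$$

**Proof** The left side vanishes if $\sigma_J=0$, so assume $\sigma=\sigma_J>0$. Represent $y$ as a draw from $f(\cdot|\boldsymbol x^\top\boldsymbol\beta_J+U+V)$. Here $\boldsymbol x_J$, $U=\sigma G_J$, and $V\sim N(0,(\tau^\circ)^2)$ are independent.

The quantity $D=h^2(Q^\circ,Q_J)$ is the squared Hellinger distance between the law of $(\boldsymbol x_J,y,U)$ and the product of the laws of $(\boldsymbol x_J,y)$ and $U$.

**Step 1: The case $\tau=\tau_J\in\mathcal T$.** This step uses only the representation above, $\sigma\le\tau\le2\Gamma$, and $\|\boldsymbol\beta_J\|_\Sigma\le\Gamma$.

Applying (2) to the likelihood $f_{\tau^\circ}$ gives

$$
w_t:=\mathrm E(G_{J,t}|\boldsymbol x_{t,J},y_t)=\sigma\,\partial_\theta\log f_\tau(y_t|\boldsymbol x_t^\top\boldsymbol\beta_J).
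$$

Theorem 4.1, applied conditionally on $\boldsymbol x_J$, gives $\mathrm E\min(1,w_t^2)\ge cD$. Since $e^{-a}\le1-a/2$ on $[0,1]$, Chernoff's bound shows that, except with probability $e^{-u}$,

$$
\|\boldsymbol w\|_2^2\ge cnD-u. \tag{18}
$$

Let $\Phi(\boldsymbol\theta)=\sum_t\gamma_\tau(\theta_t,y_t)$, $\boldsymbol\theta_J=X\boldsymbol\beta_J$, and $\hat{\boldsymbol\theta}=X\hat{\boldsymbol\beta}_{J,\tau}$. On the event of Lemma 7.1,

$$
\Phi(\boldsymbol\theta_J)\le\Lambda+2,\qquad\Phi(\hat{\boldsymbol\theta})\ge\Lambda-CH.
$$

By (3), $\Phi$ is convex with a $2/\tau^2$-Lipschitz gradient. Its gradient at $\hat{\boldsymbol\theta}$ is orthogonal to $\boldsymbol\theta_J-\hat{\boldsymbol\theta}$. Therefore

$$
\frac{\tau^2}4\|\nabla\Phi(\boldsymbol\theta_J)-\nabla\Phi(\hat{\boldsymbol\theta})\|_2^2\le\Phi(\boldsymbol\theta_J)-\Phi(\hat{\boldsymbol\theta})\le CH.
$$

Moreover, $\|\boldsymbol w+\sigma\nabla\Phi(\boldsymbol\theta_J)\|_2=\sigma\|\boldsymbol\theta_J\|_2/(n\Gamma^2)\le2$. Thus $\hat{\boldsymbol w}=-\sigma\nabla\Phi(\hat{\boldsymbol\theta})$ satisfies $\|\hat{\boldsymbol w}-\boldsymbol w\|_2\le C\sqrt H$. Since $\boldsymbol z=\boldsymbol z_{J,\tau}$ is the normalization of $\hat{\boldsymbol w}$,

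$$
\boldsymbol z^\top\boldsymbol w\ge\|\boldsymbol w\|_2-2\|\hat{\boldsymbol w}-\boldsymbol w\|_2\ge\|\boldsymbol w\|_2-C\sqrt H. \tag{19}
$$

Given $(X_J,\boldsymbol y)$, the entries of $\boldsymbol G_J$ are independent with means $w_t$. Each has a density equal to $\phi$ times a log-concave function. Every exponential tilt of such a density has the same form, and hence has variance at most one, as in (2). The centered entries are therefore 1-sub-Gaussian, so $\boldsymbol z^\top(\boldsymbol G_J-\boldsymbol w)\ge-\sqrt{2u}$ except with probability $e^{-u}$. Combining this with (18) and (19) proves the claim.

**Step 2: General $\tau_J$.** Put $\vartheta=\tau_J^+/\tau_J\in[1,1+1/n]$. Consider the auxiliary law in which the standard deviations of both $U$ and $V$ are multiplied by $\vartheta$. Let $D'$ be the corresponding value of $D$.

Step 1 applies to this law. Writing $\boldsymbol U$ for the sample vector of $U$, it gives

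$$
nD'\le C\big\{(\boldsymbol z_{J,\tau_J^+}^\top\boldsymbol U/\sigma)^2+H\big\},
$$

except with auxiliary probability $Ce^{-u}$. The original sample has density at most $\vartheta^{2n}\le e^2$ with respect to the auxiliary sample. The same bound therefore holds under the original law, except with probability $Ce^{-u}$.

Finally, each of the two laws defining $D$ has density at most $\vartheta^3$ with respect to its auxiliary counterpart. Each is thus within total variation $3/n$ of that counterpart. Hence $D\le2D'+24/n$, which completes the proof. ∎

## References

Aravkin, A. Y., Kambadur, A., Lozano, A. C., and Luss, R. (2014). Sparse quantile Huber regression for efficient and robust estimation. arXiv:1402.4624.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, **37**, 1034–1054.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Annals of Statistics*, **39**, 82–130.

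Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, **4**, 329–375.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, **22**, 366–389.

Chen, Y.-L., Dai, C.-S., and Ing, C.-K. High-dimensional model selection via Chebyshev greedy algorithms. Manuscript.

Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *Conference on Learning Theory*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, **1**, 317–366.

Elenberg, E. R., Khanna, R., Dimakis, A. G., and Negahban, S. (2018). Restricted strong convexity implies weak submodularity. *Annals of Statistics*, **46**, 3539–3568.

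Gao, F., Ing, C.-K., and Yang, Y. (2013). Metric entropy and sparse linear approximation of $\ell_q$-hulls for $0<q\le1$. *Journal of Approximation Theory*, **166**, 42–55.

Gupta, S., Lee, J. C. H., Price, E., and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. *Advances in Neural Information Processing Systems*, **35**.

Ing, C.-K. (2020). Model selection for high-dimensional linear regression with dependent observations. *Annals of Statistics*, **48**, 1959–1980.

Ing, C.-K. and Lai, T. L. (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statistica Sinica*, **21**, 1473–1513.

Kozbur, D. (2020). Analysis of testing-based forward model selection. *Econometrica*, **88**, 2147–2173.

Matsumoto, N. and Mazumdar, A. (2024). Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. *Journal of the ACM*, **71**.

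Negahban, S. N., Ravikumar, P., Wainwright, M. J., and Yu, B. (2012). A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. *Statistical Science*, **27**, 538–557.

Plan, Y. and Vershynin, R. (2016). The generalized Lasso with non-linear observations. *IEEE Transactions on Information Theory*, **62**, 1528–1537.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, **34**, 335–343.

Rangan, S. (2011). Generalized approximate message passing for estimation with random linear mixing. *IEEE International Symposium on Information Theory*.

Temlyakov, V. N. (2015). Greedy approximation in convex optimization. *Constructive Approximation*, **41**, 269–296.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yi, Y. and Neykov, M. (2024). Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. *Bernoulli*, **30**.

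Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, **57**, 6215–6221.
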